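\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Csym}{C^{\mathrm{sym}}}

\title{Noisy Price Comparison with Captive Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Duopolists who serve both captive and contested consumers randomize their prices. When demand elasticity increases with price, this lowers consumer surplus. I study what a price-comparison service can do about the loss if it knows demand but not the captive shares. One explicit rule, which sometimes refers a consumer to the dearer firm, gives every such market a pure equilibrium in which each firm keeps its original profit and market share and aggregate consumer surplus is higher. Among all rules that always make a referral and do not raise profit in symmetric markets, this equilibrium is best for consumers in every market and under every public segmentation. In an unsegmented market it removes more than half of the loss from dispersion, and all of it if the firms are symmetric. With any number of symmetric firms and both kinds of consumer, an extension of the rule has a unique equilibrium, with a single price.
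\end{abstract}

\section{Introduction}\label{sec:intro}

Many consumers leave the comparison of prices to an intermediary. A switching service picks their energy supplier, or a marketplace picks the seller behind its purchase button. Other consumers never compare, and pay whatever their usual firm posts. The intermediary's method matters to both groups, because it determines which prices firms want to post. The obvious method is to pick the cheapest firm every time. This paper asks whether an intermediary can do better for consumers without knowing how many of them are in each group.

In the duopoly of \citet{armstrong2019}, some consumers are captive to a firm and the rest, who are contested, buy from the cheaper one. Equilibrium prices are random. If the elasticity of demand is increasing, a consumer's surplus is concave in the profit made on her, so random prices are worse for consumers than one sure price that earns the same profit.

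\citet{tekdir2026} finds all the outcomes of this model as the captive shares and the public segmentation vary. They form a lens whose upper edge is traced by unsegmented symmetric markets. Apart from its endpoints, even that edge is strictly worse for consumers than a sure price with the same profit. Tekdir attributes this remaining gap to competition itself, since neither the composition of the market nor public information about it can remove the gap.

That analysis varies what firms learn about consumers. I vary what contested consumers learn about prices, and I keep Tekdir's premise that an outsider knows demand but not the composition. The intermediary therefore commits to one \emph{comparison rule}, a map from the two prices to the probability of referring a consumer to each firm, and uses it in every market and every segment. Can one rule close the gap, and is any rule best in all markets at once?

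\paragraph{Results} Call a rule admissible if every symmetric market has an equilibrium in which firms earn no more than under cheapest-first referral. This requirement turns out to fix each firm's profit and market share in every equilibrium of every duopoly with both kinds of consumer, symmetric or not (Theorem~\ref{thm:equiv}). The rule need not be continuous, monotone, or even-handed. In particular, no rule can lower profit in some markets without raising it in others, so long as equilibria exist.

Admissible rules do differ in how much dispersion they produce, and one of them is best (Theorem~\ref{thm:opt}). Measure each price by the profit $x$ it earns per customer, as a fraction of monopoly profit. The \emph{ratio rule} refers a consumer to the dearer firm with probability
\[
\frac12\cdot\frac{(1-x_{\mathrm{high}})/x_{\mathrm{high}}}{(1-x_{\mathrm{low}})/x_{\mathrm{low}}}.
\]
It has a pure equilibrium in which each firm earns on every customer what it used to earn on its average customer. No equilibrium of an admissible rule yields more consumer surplus, in any market or under any public segmentation. The gain is an aggregate one: captives benefit, and contested consumers may lose.

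In a symmetric market the gap closes. In any unsegmented market with both kinds of consumer, the pure equilibrium removes at least the fraction $(1+\theta^2)/2$ of the loss from dispersion, where $\theta$ is the ratio of the smaller firm's potential customers to the larger firm's. For each market this is the exact worst case over demand curves (Theorem~\ref{thm:frac}).

With $n$ firms that all have captives, an extension of the rule has a pure equilibrium for every pattern of consideration sets. In a class that includes all symmetric markets with some contested consumers, its only equilibrium is a sure price, and no rule does better for consumers (Theorem~\ref{thm:n}). The full duopoly result does not extend: with three firms, rules cannot always replace random prices by pure ones at unchanged profits (Proposition~\ref{prop:three}).

\paragraph{Mechanism} A firm that moves from the monopoly price to $x$ breaks even if its customer base grows by the proportion $b=(1-x)/x$. I call $b$ its bid. In equilibrium a firm's sales are affine in its bid, and the surplus of its customers is concave in it. An admissible rule must withstand deviations in which a firm borrows the strategy it would use in some symmetric market. These deviations determine both profits and both mean bids. All that remains to choose is the spread of bids around their means, and the ratio rule allows the spread to be zero.

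\paragraph{Outline} Section~\ref{sec:model} sets up the model. Section~\ref{sec:equiv} proves the equivalence of admissible rules, and Section~\ref{sec:opt} finds the best one. Section~\ref{sec:n} allows more firms, Section~\ref{sec:example} gives magnitudes for linear demand, and Section~\ref{sec:conclusion} concludes. Proofs not given in the text are in the Appendix.

\subsection{Related Literature}

The pricing game is due to \citet{varian1980} and \citet{narasimhan1988}. \citet{armstrong2019}, \citet{bbm2021}, and \citet{tekdir2026} study firms' information in this game when consumers take the lowest price they see. That imperfect information or steering can benefit consumers is known for differentiated products \citep{armstrongzhou2022,li2026}, and \citet{friedler2025} and \citet{yang2026} study the prices that a marketplace can induce by allocating prominence. Here the product is homogeneous, and one rule has to serve an unknown and possibly asymmetric market.

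The closest technical work is on contests. The link between the sales model and the all-pay auction is well known \citep{baye1992,baye1996}. As a function of bids, the ratio rule is the serial contest of \citet{alcalde2007} with exponent one. Neither that functional form nor its ability to support pure equilibria is new. \citet{alcalde2010} build asymmetric equilibria with all-pay payoffs from symmetric equilibria, and \citet{ewerhart2017} gives conditions under which every equilibrium of a contest with little noise has these payoffs. Theorem~\ref{thm:equiv} is a result of that kind for the pricing game. It replaces all conditions on the shape of the rule, including anonymity, by admissibility. The guarantee in Lemma~\ref{lem:borrow} is the one that uniform strategies provide in General Lotto games \citep{hart2008}.

The idea of adding just enough noise to sustain pure strategies appears in \citet{letina2023}. \citet{kawamori2020} studies contests whose designer does not know the prize's value. With a common value and $n\ge3$ contestants, he shows that the Tullock exponent $n/(n-1)$ has equilibria that leave rents, while the exponent two leaves none but keeps only two contestants active. In a market an inactive firm charges its captives the monopoly price. The rule in Theorem~\ref{thm:n} avoids both problems.

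\section{Model}\label{sec:model}

\subsection{Consumers, Firms, and Offers}

Two firms sell the same good at zero cost to a unit mass of consumers, each with demand $D(p)$. In a \emph{segment} $q=(q_1,q_2)$, a share $q_i$ is captive to firm $i$ and the share $c=1-q_1-q_2$ is contested. The segment is \emph{pooled} if $0<c<1$. A \emph{public segmentation} divides a market into finitely many segments. Both firms observe the segment, and each sets one price in it. An unsegmented market is a single segment.

\begin{assumption}[\citealp{armstrong2019,tekdir2026}]\label{ass:elas}
Where it is positive, $D$ is twice differentiable and strictly decreasing, with a strictly increasing elasticity $\eta(p)=-pD'(p)/D(p)$ that equals one at some $p^*$.
\end{assumption}

This assumption is maintained throughout. Normalize $p^*D(p^*)=1$ and represent a price $p\in[0,p^*]$ by its \emph{offer} $x=pD(p)\in[0,1]$. Let $v(x)$ be a consumer's surplus at that price. Because $v'=-1/(1-\eta)$, the function $v$ is strictly decreasing and strictly concave. The \emph{bid} that corresponds to $x$ is
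\[
b=\frac{1-x}{x}\in[0,\infty],\qquad\text{so that}\qquad x=\frac1{1+b}.
\]
The monopoly price is the bid zero, and higher bids are lower prices.

\subsection{Comparison Rules}

A \emph{comparison rule} is a pair of Borel functions $\varphi_i:[0,\infty]^2\to[0,1]$ with
\[
\varphi_1(b,b')+\varphi_2(b',b)=1 .
\]
When firm $i$ bids $b$ and its rival bids $b'$, a contested consumer is referred to firm $i$ with probability $\varphi_i(b,b')$ and buys there at the posted price. The rule does not depend on $q$. It treats a price above $p^*$ as $p^*$, so such prices bring no gain and I omit them. The \emph{cheapest-first} rule selects the higher bid and splits ties equally.

Equilibrium means Nash equilibrium in possibly mixed strategies $\sigma_1,\sigma_2$. A strategy written as an argument of $\varphi_i$ denotes an expectation. Firm $i$'s profit is its mass of customers divided by $1+b$. Hence $\sigma_i$ is a best reply with profit $\Pi_i>0$ if and only if its bids are almost surely finite and
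\begin{equation}\label{eq:BR}
q_i+c\,\varphi_i(b,\sigma_j)\le\Pi_i(1+b)\quad\text{for all finite }b,\text{ with equality }\sigma_i\text{-a.s.}
\end{equation}
The left side is at most one, so such a firm's bids are bounded.

Let $G$ be the distribution of the offer paid by a random consumer. If both profits are positive, \eqref{eq:BR} gives, for bounded Borel $f$,
\begin{equation}\label{eq:G}
\E_Gf=\sum_i\Pi_i\,\E\Bigl[(1+b_i)\,f\Bigl(\frac1{1+b_i}\Bigr)\Bigr].
\end{equation}
In particular, firm $i$'s market share is $Q_i=\Pi_i(1+\E b_i)$, and consumer surplus is
\begin{equation}\label{eq:CS}
\sum_i\Pi_i\,\E\,w(b_i),\qquad w(b)=(1+b)\,v\Bigl(\frac1{1+b}\Bigr).
\end{equation}
The function $w$ is strictly concave. To see this, let $\bar b=\lambda b+(1-\lambda)b'$ and apply the strict concavity of $v$ with weights $\lambda(1+b)/(1+\bar b)$ and $(1-\lambda)(1+b')/(1+\bar b)$.

\subsection{The Cheapest-First Benchmark}

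In a pooled segment, number the firms so that $q_1\ge q_2$, and put
\begin{equation}\label{eq:par}
\beta=\frac{c}{2q_1},\qquad\theta=\frac{q_2+c}{q_1+c}\in(0,1].\qquad\text{Then}\quad\theta q_1=q_2+c(1-\theta).
\end{equation}
The standard equilibrium takes a simple form in bids.

\begin{lemma}[\citealp{narasimhan1988}; \citealp{armstrong2019}, Lemma~1]\label{lem:eq}
Under the cheapest-first rule a pooled segment has one equilibrium. Firm~2's bid is uniform on $[0,2\beta]$. Firm~1 bids in the same way with probability $\theta$ and bids zero otherwise. Profits are $\Pi_1=q_1$ and $\Pi_2=\theta q_1$.
\end{lemma}

Write $P(q)=(1+\theta)q_1$ and $C(q)$ for industry profit and consumer surplus in this equilibrium. The \emph{loss from dispersion} is $v(P(q))-C(q)>0$. Let $\ell(P)=(1-P)v(0)+Pv(1)$ and $\Csym(P)=C(P/2,P/2)$. Theorem~1 of \citet{tekdir2026} states that, across all markets and public segmentations with profit $P\in(0,1)$, consumer surplus ranges over $[\ell(P),\Csym(P)]$, and that $\Csym(P)<v(P)$.

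\subsection{Admissible Rules and the Question}

\begin{definition}
A comparison rule is \emph{admissible} if every symmetric segment $(s,s)$ with $0<s<\frac12$ has an equilibrium with industry profit at most $P(s,s)=2s$.
\end{definition}

The definition asks for only one such equilibrium and says nothing about asymmetric segments. It covers cheapest-first. It also covers every rule that closes the gap, in the sense of supporting the sure offer $2s$ in each segment $(s,s)$. I look for the admissible rule that maximizes consumer surplus.

\section{What No Admissible Rule Can Change}\label{sec:equiv}

\subsection{Strategies Borrowed from Symmetric Markets}

Fix an admissible rule. For each $a>0$, consider the symmetric segment with $s=1/(2+2a)$, in which $c=2as$. Let $(\tau_1^a,\tau_2^a)$ be any equilibrium of this segment with industry profit at most $2s$.

\begin{lemma}[borrowed strategies]\label{lem:borrow}
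For both firms and every $a>0$, the strategy $\tau_i^a$ has mean bid $a$, and
\begin{equation}\label{eq:guar}
\varphi_i(\tau_i^a,b)\ge1-\frac b{2a}\qquad\text{for every finite }b\ge0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The guarantee.} Each firm can earn $s$ by bidding zero, so each earns exactly $s$. Condition \eqref{eq:BR} for firm $j$ becomes
\begin{equation}\label{eq:symBR}
\varphi_j(b,\tau_i^a)\le\frac b{2a},\qquad\text{with equality }\tau_j^a\text{-a.s.}
\end{equation}
This is \eqref{eq:guar}.

\emph{The means.} Referral probabilities sum to one, so by \eqref{eq:symBR} the two mean bids sum to $2a$. Write them as $a+d(a)$ for firm~1 and $a-d(a)$ for firm~2, where $|d(a)|\le a$. Now let $\tau_1^a$ meet $\tau_2^{a'}$. Applying \eqref{eq:symBR} to each firm gives
\[
1\le\frac{a+d(a)}{2a'}+\frac{a'-d(a')}{2a},
\]
which rearranges to $a'd(a')-a\,d(a)\le(a'-a)^2$. Exchanging $a$ and $a'$ gives the same bound on the absolute value. Thus $a\,d(a)$ has derivative zero everywhere and is constant. Since $|a\,d(a)|\le a^2$ for arbitrarily small $a$, the constant is zero.
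\end{proof}

\paragraph{Why ignorance of the composition matters} A firm can use $\tau_i^a$ in any segment, and the rule cannot tell that it belongs to a different one. Every firm therefore has the whole family of guarantees \eqref{eq:guar} at its disposal.

\subsection{Equivalence}

For a pooled segment define
\begin{equation}\label{eq:Cstar}
C^*(q)=q_1\,w(\theta\beta)+\theta q_1\,w(\beta).
\end{equation}

\begin{theorem}[equivalence of admissible rules]\label{thm:equiv}
Under any admissible rule, every equilibrium of a pooled segment satisfies
\[
\Pi_1=q_1,\qquad\Pi_2=\theta q_1,\qquad\E b_1=\theta\beta,\qquad\E b_2=\beta .
\]
Each firm thus has its cheapest-first profit and market share. Consumer surplus is at most $C^*(q)$, with equality if and only if the equilibrium is pure. In every equilibrium of the segment $(0,0)$, consumers pay zero.
\end{theorem}

\begin{proof}
Take a segment with $c>0$ and an equilibrium in which some firm has positive profit. In a pooled segment every equilibrium is of this kind. For now, number the firms so that $\Pi_1\ge\Pi_2$. Firm~1's bids are bounded, so by \eqref{eq:guar} firm~2 can earn a positive profit with $\tau_2^a$ for large $a$. Hence \eqref{eq:BR} applies to both firms.

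\emph{Rents.} Let $m_i=\E b_i$ and $r_i=\Pi_i-q_i$. Bidding zero secures $q_i$, so $r_i\ge0$. Averaging the equality in \eqref{eq:BR} and summing over firms,
\begin{equation}\label{eq:sum}
r_1+r_2=c-\Pi_1m_1-\Pi_2m_2 .
\end{equation}
Averaging the inequality in \eqref{eq:BR} over $\tau_i^a$ and using Lemma~\ref{lem:borrow},
\begin{equation}\label{eq:dev}
r_i\ge g_i(a):=c\Bigl(1-\frac{m_j}{2a}\Bigr)-\Pi_i\,a\qquad\text{for all }a>0 .
\end{equation}

\emph{The bounds bind.} Put $t=\Pi_2/\Pi_1\in(0,1]$ and $a^*=c/(2\Pi_1)$. Then
\[
g_1(a^*)=\frac c2-\Pi_1m_2,\qquad g_2(a^*)=c-\Pi_1m_1-\frac{tc}2 .
\]
By \eqref{eq:sum}, $t\,g_1(a^*)+g_2(a^*)=r_1+r_2$. Equivalently,
\[
t\,[r_1-g_1(a^*)]+[r_2-g_2(a^*)]+(1-t)\,r_1=0 .
\]
All three terms are nonnegative, so $r_i=g_i(a^*)$ for both firms. By \eqref{eq:dev}, $a^*$ maximizes each $g_i$. The first-order conditions $c\,m_j=2\Pi_i(a^*)^2$ give $m_2=a^*$ and $m_1=ta^*$, and hence $r_1=0$ and $r_2=c(1-t)$.

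\emph{Conclusion.} We have $\Pi_1=q_1$. This is impossible at $q=(0,0)$, so profits there are zero and consumers pay zero. In a pooled segment, $tq_1=q_2+c(1-t)$ gives $t=(q_2+c)/(q_1+c)$. Since $t\le1$, the numbering satisfies $q_1\ge q_2$, and so $t=\theta$ and $a^*=\beta$. These profits and mean bids are those of Lemma~\ref{lem:eq}, and they determine market shares. The claim about consumer surplus is Jensen's inequality applied to \eqref{eq:CS}.
\end{proof}

\section{The Best Admissible Rule}\label{sec:opt}

\subsection{The Ratio Rule}

Theorem~\ref{thm:equiv} reduces the problem to finding an admissible rule with a pure equilibrium in every segment. The \emph{ratio rule} is $\varphi_1=\varphi_2=\psi$, where
\begin{equation}\label{eq:ratio}
\psi(b,b')=\begin{cases}
b/(2b')&\text{if }b<b',\\
1/2&\text{if }b=b',\\
1-b'/(2b)&\text{if }b>b'.
\end{cases}
\end{equation}
One way to run it is to multiply each bid by an independent uniform draw from $[0,1]$ and pick the larger product.

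\begin{theorem}[optimality of the ratio rule]\label{thm:opt}
The ratio rule is admissible, and it has the following properties.
\begin{enumerate}[label=(\roman*)]
\item In a pooled segment, its equilibria are exactly the profiles in which firm~2 bids $\beta$ and firm~1's bid lies in $[0,\beta]$ and has mean $\theta\beta$. Each gives consumer surplus strictly above $C(q)$.
\item The unique pure equilibrium, $(\theta\beta,\beta)$, gives consumer surplus $C^*(q)$. In a symmetric pooled segment $(s,s)$ it is the only equilibrium, and every consumer pays the offer $2s$.
\item For every market and every public segmentation, the ratio rule with its pure equilibria maximizes consumer surplus over all admissible rules and all their equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Two inequalities.} Since $y+1/y>2$ for $y>1$, every finite $b\ge0$ satisfies
\begin{equation}\label{eq:line}
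\psi(b,\beta)\le\frac b{2\beta},\qquad\text{with equality if and only if }b\le\beta .
\end{equation}
For $0<b'\le\beta$ the function $\psi(\cdot,b')$ is concave and differentiable, so it lies below its tangent at $\beta$:
\begin{equation}\label{eq:tangent}
\psi(b,b')\le1-\frac{b'}{\beta}+\frac{b\,b'}{2\beta^2},\qquad\text{with equality at }b=\beta .
\end{equation}
This also holds for $b'=0$.

\emph{The profiles are equilibria.} By \eqref{eq:line} and \eqref{eq:par}, firm~1 has at most $q_1(1+b)$ customers against the bid $\beta$, and exactly that many for $b\in[0,\beta]$. Averaging \eqref{eq:tangent} over firm~1's bid shows that firm~2 has at most
\[
q_2+c(1-\theta)+\frac{c\,\theta b}{2\beta}=\theta q_1(1+b)
\]
customers, and exactly that many at $b=\beta$. So \eqref{eq:BR} holds with profits $q_1$ and $\theta q_1$. In particular, the rule is admissible.

\emph{There are no others.} Theorem~\ref{thm:equiv} now gives the profits and mean bids of any equilibrium. With these profits, \eqref{eq:BR} at $b=\beta$ says that $\psi(\beta,\sigma_2)\le\frac12$ and $\psi(\beta,\sigma_1)\le1-\frac\theta2$. Both inequalities can be written as $\E\,\psi(b_j,\beta)\ge\E b_j/(2\beta)$. By \eqref{eq:line}, both bids are at most $\beta$ almost surely. Firm~2's mean bid is $\beta$, so it bids $\beta$ for sure.

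\emph{Consumer surplus.} Let $Z$ be uniform on $[0,2\beta]$. Strict concavity gives $w(\beta)>\E w(Z)$. On $[0,\beta]$ the function $w$ lies above its chord, so
\[
\E w(b_1)\ge(1-\theta)w(0)+\theta w(\beta)>(1-\theta)w(0)+\theta\,\E w(Z).
\]
Both terms of \eqref{eq:CS} are therefore larger than in Lemma~\ref{lem:eq}. This proves (i). Part (ii) follows from \eqref{eq:CS} and from the fact that $\theta=1$ and $1/(1+\beta)=2s$ in a symmetric segment.

For (iii), compare rules one segment at a time. Theorem~\ref{thm:equiv} covers pooled segments. At $(0,0)$, zero prices are an equilibrium of the ratio rule. When $c=0$, all consumers pay the monopoly price under any rule.
\end{proof}

\paragraph{What Theorem~\ref{thm:opt} says} Firm $i$'s pure offer is $1/(1+\E b_i)=\Pi_i/Q_i$, its profit per customer under cheapest-first. The rule replaces each firm's lottery over transactions by the mean of that lottery, although the intermediary knows neither.

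Dropping admissibility does not produce a rule that dominates this one. If a rule gives consumers more than $C^*$ in some equilibrium of some pooled segment, it is not admissible. There is then a symmetric segment in which any equilibrium it has yields profit above $2s$, and so consumer surplus below $v(2s)=C^*(s,s)$.

\paragraph{The new lens} Under any rule, concavity of $v$ confines consumer surplus at profit $P$ to $[\ell(P),v(P)]$. Under the ratio rule the whole interval is attained. The market $(P/2,P/2)$ gives $v(P)$ when left unsegmented and $\ell(P)$ when its captives are separated from its contested consumers. Separating them in only a fraction of the market gives each value in between.

\paragraph{Who gains} The map $b\mapsto v(1/(1+b))$ is strictly concave, so in the pure equilibrium the captives of each firm are better off than under cheapest-first. Contested consumers give up the benefit of choosing the lower of two random prices, and they can be worse off (Section~\ref{sec:example}).

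They may still be willing to follow the referral. Suppose a contested consumer sees only the referral, can visit one firm, and holds a belief about $q$ that treats the firms symmetrically. Let $\psi_1$ be the probability of a referral to firm~1 in the pure equilibrium. By symmetry,
\[
\E\bigl[\psi_1\,(v(x_1)-v(x_2))\bigr]=\E\bigl[(\psi_1-\tfrac12)(v(x_1)-v(x_2))\bigr]\ge0,
\]
because the cheaper firm is named at least half the time. For such a consumer the rule works purely as information.

\paragraph{Selecting the pure equilibrium} In an asymmetric segment firm~1 is indifferent among the bids in $[0,\beta]$. Slightly more noise breaks the indifference, at the price of being only approximately admissible.

\begin{proposition}[selection]\label{prop:select}
For $0<\alpha<1$, let the rule be $\psi(b^\alpha,b'^\alpha)$. Every pooled segment has exactly one equilibrium. It is pure, and it converges to $(\theta\beta,\beta)$ as $\alpha\uparrow1$.
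\end{proposition}

\subsection{How Much of the Loss Is Recovered}

When $q_1>q_2$ the two pure offers differ, so some dispersion remains.

\begin{theorem}[exact guarantee]\label{thm:frac}
In every pooled segment,
\[
v(P(q))-C^*(q)\le\frac{1-\theta^2}2\,\bigl[v(P(q))-C(q)\bigr].
\]
For each pooled segment, no smaller constant works for all demands that satisfy Assumption~\ref{ass:elas}.
\end{theorem}

\begin{proof}
Write $P=P(q)$ and $\kappa=(1-\theta^2)/2$. Let $G$ be the cheapest-first distribution of offers paid. In the pure equilibrium a mass $Q_i$ pays $x_i$, where $x_2=1/(1+\beta)\le P\le x_1$ and $Q_2=\theta q_1(1+\beta)$.

\emph{Shortfalls below the mean.} From \eqref{eq:par},
\[
P(1+2\beta)=1+c,\qquad P(1+\beta)=1+\frac{c(1-\theta)}2 .
\]
The first identity and \eqref{eq:G} give
\[
\E_G(P-x)^+=\frac{2\theta q_1}{2\beta}\int_0^{2\beta}\bigl(P(1+b)-1\bigr)^+db=\frac{\theta q_1}{\beta}\cdot\frac{c^2}{2P}=\frac{\theta q_1c}{1+\theta}.
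\]
The second gives $Q_2(P-x_2)=\theta q_1c(1-\theta)/2$. Therefore
\begin{equation}\label{eq:kink}
Q_2(P-x_2)=\kappa\,\E_G(P-x)^+ .
\end{equation}

\emph{From one kink to all concave functions.} By \eqref{eq:G}, $G$ puts mass $2Q_2$ on offers below one. Hence $Q_2\le\frac12\le Q_1$. Since $\kappa\le\frac12$, the measure $\kappa G$ has mass at most $Q_2$ below $P$ and at most $Q_1$ above $P$. We can therefore split $\kappa G+(1-\kappa)\delta_P$ into a part of mass $Q_2$ on $[0,P]$ and a part of mass $Q_1$ on $[P,1]$, by dividing the atom at $P$. By \eqref{eq:kink} the lower part has mean $x_2$. The overall mean is $P=Q_1x_1+Q_2x_2$, so the upper part has mean $x_1$. Jensen's inequality on each part yields
\[
C^*(q)=Q_1v(x_1)+Q_2v(x_2)\ge\kappa\,C(q)+(1-\kappa)\,v(P),
\]
which is the stated bound.

\emph{Sharpness.} Choose smooth, strictly increasing functions $\eta_m$ with $\eta_m(0)=0$ and $\eta_m(1)=1$ that converge pointwise to $0$ on $(0,P^2)$ and to $\frac12$ on $(P^2,1)$. The demand $D_m(p)=\exp\int_p^1\eta_m(u)\,du/u$ has elasticity $\eta_m$ and monopoly profit one. On $(0,1]$ it converges to $\min\{1/P,\,p^{-1/2}\}$. Integrating,
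\[
v_m(x)-v_m(1)\longrightarrow2(1-x)-(P-x)^+,
\]
boundedly on the support of $G$. Neither distribution of offers depends on demand. So the two losses converge to $Q_2(P-x_2)$ and $\E_G(P-x)^+$, whose ratio is $\kappa$.
\end{proof}

By Theorem~\ref{thm:equiv}, no admissible rule has a better guarantee in any pooled segment.

\section{More Than Two Firms}\label{sec:n}

Now let there be $n$ firms. As in \citet{armstrong2022}, a share $\gamma_S$ of consumers considers exactly the nonempty set $S$ of firms. Write $\gamma_i$ for the share captive to firm $i$ and $\mu=\sum_i\gamma_i$. For a consumer who considers $k\ge2$ firms, the \emph{extended ratio rule} draws independent uniform variables $U_i$ on $[0,1]$ and picks the firm in $S$ with the highest score
\[
b_i\,U_i^{\,k-1},
\]
breaking ties uniformly. For $k=2$ this is \eqref{eq:ratio}. The rule uses the bids in $S$ and no information about the shares.

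At equal prices, firm $i$ wins a mass $e_i=\sum_{S\ni i,\,|S|\ge2}\gamma_S/|S|$ of contested consumers. Call the market \emph{balanced} if $e_i/\gamma_i$ is the same positive number for all firms. Every symmetric market with $0<\mu<1$ is balanced, whatever the distribution of the number of firms considered. Balanced markets can also have firms of different sizes.

\begin{theorem}[many firms]\label{thm:n}
Suppose $\gamma_i>0$ for every $i$. Under the extended ratio rule:
\begin{enumerate}[label=(\roman*)]
\item The market has a pure equilibrium.
\item If the market is balanced, it has exactly one equilibrium, pure or mixed, and every firm makes the offer $\mu$. The resulting consumer surplus, $v(\mu)$, is the highest in any equilibrium under any referral rule and any public segmentation.
\end{enumerate}
\end{theorem}

The noise makes sales concave in a firm's own bid, which gives existence. For uniqueness, the first-order condition of the highest bidder bounds the highest bid from above. A lowest bidder earns only its captive profit, and its option of matching the highest bid bounds that bid from below. In a balanced market the two bounds meet.

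I make no welfare claim for unbalanced markets with three or more firms. The next result shows that the duopoly conclusion, pure prices at unchanged profits, is out of reach there for any rule that looks only at the prices being compared.

\begin{proposition}[a limit with three firms]\label{prop:three}
Let $\gamma_1=\gamma_{\{1,2\}}=\gamma_{\{2,3\}}=\frac13$. Cheapest-first has an equilibrium with profits $(\frac13,\frac29,\frac19)$. Suppose each of the two pairs is compared by a two-firm rule that has a pure equilibrium with industry profit $2s$ in every symmetric pooled segment $(s,s)$. Then in any pure equilibrium of this market, firm~2 earns at least $\frac13$ or firm~3 earns at least $\frac18$.
\end{proposition}

Firms~1 and~3 can be read as one firm with two private signals. The example therefore also shows why segmentation is taken to be public.

\section{Magnitudes for Linear Demand}\label{sec:example}

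For $D(p)=2-p$, the bid at price $p$ is $(1-p)^2/(p(2-p))$, and $v(x)=1-x/2+\sqrt{1-x}$.

\subsection{Four Duopolies}

Take the market $(0.4,0.2)$, the running example in \citet{tekdir2026}. Here $\beta=\frac12$ and $\theta=\frac34$. Under the ratio rule the pure offers are $\frac8{11}$ and $\frac23$, or prices of about $0.478$ and $0.423$. The dearer firm receives $\frac38$ of the contested consumers. Profit stays at $0.7$, and consumer surplus rises from $1.154$ to $1.197$. Under cheapest-first, no market and no public segmentation with this profit gives more than $1.180$.

Table~\ref{tab:ex} adds three more markets. In the last one, the rule recovers most of the loss but does not lift the market past the upper edge of the original lens.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lccccccc@{}}
\toprule
Market & $P$ & $C$ & $\Csym(P)$ & $C^*$ & $v(P)$ & Recovered & Guarantee\\
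\midrule
$(0.25,0.25)$ & $0.50$ & $1.444$ & $1.444$ & $1.457$ & $1.457$ & $100\%$ & $100\%$\\
$(0.4,0.2)$ & $0.70$ & $1.154$ & $1.180$ & $1.197$ & $1.198$ & $98\%$ & $78\%$\\
$(1-1/\sqrt2,0)$ & $0.50$ & $1.415$ & $1.444$ & $1.456$ & $1.457$ & $98\%$ & $75\%$\\
$(0.9,0)$ & $0.99$ & $0.546$ & $0.599$ & $0.594$ & $0.605$ & $81\%$ & $50.5\%$\\
\bottomrule
\end{tabular}
\caption{Consumer surplus for $D(p)=2-p$. The columns $C$ and $\Csym$ use Proposition~1 of \citet{tekdir2026}. The share recovered is $(C^*-C)/(v(P)-C)$, and the guarantee is $(1+\theta^2)/2$.}
\label{tab:ex}
\end{table}

In the symmetric market of the first row, a captive's surplus rises from $1.377$ to $1.457$, and a contested consumer's falls from $1.511$ to $1.457$.

\subsection{Many Firms}

The gain can be much larger with more firms. Let each of $n$ firms have $\mu/n$ captives, and let all other consumers compare every firm. In the symmetric cheapest-first equilibrium of \citet{varian1980}, industry profit is $\mu$ and bids have distribution function $[\mu b/(n(1-\mu))]^{1/(n-1)}$ on their support. This tends to one for each $b>0$, so in the limit captives pay the monopoly offer. They then account for all the profit, and contested consumers pay zero. Consumer surplus thus tends to $\ell(\mu)$.

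The extended ratio rule gives $v(\mu)$ for every $n$, at the same profit. For $\mu=\frac34$ the two values are $0.875$ and $1.125$, a gain of about $29$ percent.

\section{Conclusion}\label{sec:conclusion}

The gap between the welfare lens and a sure price depends on contested consumers always finding the cheaper firm. An intermediary that knows only demand can close it in symmetric markets by making its comparison noisy. In a duopoly, any rule that does not raise profit in symmetric markets leaves profits unchanged everywhere. The ratio rule supports pure prices at those profits, which makes it the best such rule for consumers in every market and under every public segmentation.

Two questions remain open. One is the best rule for unbalanced markets with three or more firms. The other is what happens when consumers choose whether to use the intermediary, since the rule shrinks the private reward for comparing.

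\begin{thebibliography}{99}

\bibitem[Alcalde and Dahm(2007)]{alcalde2007}
Alcalde, J. and M. Dahm (2007). Tullock and Hirshleifer: A meeting of the minds. \emph{Review of Economic Design} 11, 101--124.

\bibitem[Alcalde and Dahm(2010)]{alcalde2010}
Alcalde, J. and M. Dahm (2010). Rent seeking and rent dissipation: A neutrality result. \emph{Journal of Public Economics} 94, 1--7.

\bibitem[Armstrong and Vickers(2019)]{armstrong2019}
Armstrong, M. and J. Vickers (2019). Discriminating against captive customers. \emph{American Economic Review: Insights} 1, 257--272.

\bibitem[Armstrong and Vickers(2022)]{armstrong2022}
Armstrong, M. and J. Vickers (2022). Patterns of competitive interaction. \emph{Econometrica} 90, 153--191.

\bibitem[Armstrong and Zhou(2022)]{armstrongzhou2022}
Armstrong, M. and J. Zhou (2022). Consumer information and the limits to competition. \emph{American Economic Review} 112, 534--577.

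\bibitem[Babaioff et~al.(2013)]{babaioff2013}
Babaioff, M., B. Lucier, and N. Nisan (2013). Bertrand networks. \emph{Proceedings of the 14th ACM Conference on Electronic Commerce}.

\bibitem[Baye et~al.(1992)]{baye1992}
Baye, M. R., D. Kovenock, and C. G. de Vries (1992). It takes two to tango: Equilibria in a model of sales. \emph{Games and Economic Behavior} 4, 493--510.

\bibitem[Baye et~al.(1996)]{baye1996}
Baye, M. R., D. Kovenock, and C. G. de Vries (1996). The all-pay auction with complete information. \emph{Economic Theory} 8, 291--305.

\bibitem[Bergemann et~al.(2021)]{bbm2021}
Bergemann, D., B. Brooks, and S. Morris (2021). Search, information, and prices. \emph{Journal of Political Economy} 129, 2275--2319.

\bibitem[Ewerhart(2017)]{ewerhart2017}
Ewerhart, C. (2017). Contests with small noise and the robustness of the all-pay auction. \emph{Games and Economic Behavior} 105, 195--211.

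\bibitem[Friedler et~al.(2025)]{friedler2025}
Friedler, O., H. Fu, A. Karlin, and A. Tang (2025). Price stability and improved buyer utility with presentation design: A theoretical study of the Amazon Buy Box. arXiv:2504.14793.

\bibitem[Hart(2008)]{hart2008}
Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. \emph{International Journal of Game Theory} 36, 441--460.

\bibitem[Kawamori(2020)]{kawamori2020}
Kawamori, T. (2020). Extractive contest design. arXiv:2006.01808.

\bibitem[Letina et~al.(2023)]{letina2023}
Letina, I., S. Liu, and N. Netzer (2023). Optimal contest design: Tuning the heat. \emph{Journal of Economic Theory} 213.

\bibitem[Li(2026)]{li2026}
Li, W. (2026). How to mismatch consumers. arXiv:2611.29502.

\bibitem[Narasimhan(1988)]{narasimhan1988}
Narasimhan, C. (1988). Competitive promotional strategies. \emph{Journal of Business} 61, 427--449.

\bibitem[Tekdir(2026)]{tekdir2026}
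Tekdir, I. (2026). The welfare limits of market segmentation with captive consumers. arXiv:2610.39139.

\bibitem[Varian(1980)]{varian1980}
Varian, H. R. (1980). A model of sales. \emph{American Economic Review} 70, 651--659.

\bibitem[Yang et~al.(2026)]{yang2026}
Yang, L., T. Horel, and M. A. Dahleh (2026). Designing information and downstream allocation: The case of Amazon's Buy Box. arXiv:2612.03200.

\end{thebibliography}

\section*{Appendix: Proofs}

\subsection*{Proof of Proposition~\ref{prop:select}}

\emph{Equilibria are pure.} Firm~1 has positive profit and hence bounded bids. Any positive bid then wins firm~2 some customers, so \eqref{eq:BR} applies to both firms. Neither firm bids zero with probability one, because its rival's profit would then have the supremum $q_i+c$ without attaining it.

Against a positive bid, a firm's referral probability is strictly concave in its own bid and has infinite slope at zero. Against a zero bid it is constant on $(0,\infty)$ and smaller at zero. Hence $c\,\varphi_i(b,\sigma_j)-\Pi_ib$ has a single maximizer, which is positive. By \eqref{eq:BR}, firm $i$ bids that value for sure.

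\emph{There is exactly one.} Name the firms $i$ and $j$ so that $t=b_i/b_j\le1$, and let $L=t^\alpha/2$ be firm $i$'s referral probability. The first-order conditions are
\[
\Pi_ib_i=\Pi_jb_j=c\alpha L .
\]
With the equalities in \eqref{eq:BR}, they give $\Pi_i=q_i+c(1-\alpha)L$ and $\Pi_j=q_j+c-c(1+\alpha)L$. They also give $\Pi_j=t\,\Pi_i$, so
\begin{equation}\label{eq:t}
t\Bigl(q_i+\frac{c(1-\alpha)t^\alpha}2\Bigr)+\frac{c(1+\alpha)t^\alpha}2=q_j+c .
\end{equation}
On $[0,1]$ the left side increases strictly from $0$ to $q_i+c$. A solution therefore exists if and only if $q_i\ge q_j$, and it is unique. If $q_1=q_2$ the solution is $t=1$, so in all cases we may take $i=1$. The solution determines both profits and both bids. Conversely, these values satisfy \eqref{eq:BR} by concavity.

\emph{The limit.} As $\alpha\uparrow1$, the left side of \eqref{eq:t} converges uniformly to $t(q_1+c)$. Thus $t\to\theta$ and $\Pi_1\to q_1$, so $b_1\to c\theta/(2q_1)=\theta\beta$ and $b_2=b_1/t\to\beta$. \qed

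\subsection*{Proof of Theorem~\ref{thm:n}}

Throughout, $S$ ranges over sets with $\gamma_S>0$ and $k=|S|\ge2$. A bid above $\bar b=1/\min_i\gamma_i$ earns less than $\gamma_i$ and is strictly worse than bidding zero, so such bids can be ignored.

\emph{Step 1: the shape of sales.} A firm $i\in S$ that bids $b>0$ wins a consumer in $S$ with probability
\begin{equation}\label{eq:psiS}
\psi_S(b)=\E\prod_{j\in S\setminus\{i\}}\min\Bigl\{1,\frac{b\,U_i^{k-1}}{b_j}\Bigr\}^{1/(k-1)} .
\end{equation}
A factor with $b_j=0$ equals one, and the expectation covers $U_i$ and any mixing by rivals. The product is the geometric mean of $k-1$ nonnegative, nondecreasing, concave functions of $b$. Hence $\psi_S$ is nondecreasing and concave on $(0,\infty)$, and so are the firm's sales
\[
N_i(b)=\gamma_i+\sum_{S\ni i}\gamma_S\,\psi_S(b).
\]
Its profit $xN_i(1/x-1)$ is therefore concave in the offer $x\in(0,1)$. Also $N_i(0)\le N_i(0+)$.

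With $z=b^{1/(k-1)}$, formula \eqref{eq:psiS} reads $\psi_S=z^{-1}\int_0^zH_S(u)\,du$, where
\[
H_S(u)=\E\prod_{j\in S\setminus\{i\}}\min\bigl\{1,\ u/b_j^{1/(k-1)}\bigr\}
\]
is continuous for $u>0$. So $\psi_S$ is continuously differentiable on $(0,\infty)$, and
\begin{equation}\label{eq:deriv}
b\,\psi_S'(b)=\frac{H_S(z)-\psi_S(b)}{k-1}.
\end{equation}

\emph{Step 2: existence.} Restrict bids to $[\varepsilon,\bar b]$. Offers then lie in a compact interval, and each profit is continuous in all offers and concave in the firm's own. By Kakutani's theorem there is a pure equilibrium $b^\varepsilon$. Take a sequence $\varepsilon\downarrow0$ along which $b^\varepsilon\to b^0$.

No set $S$ has all its bids equal to zero in $b^0$. Otherwise $M_\varepsilon=\max_{j\in S}b_j^\varepsilon\to0$. Some member of $S$ wins at most half of its consumers. By bidding $\sqrt{M_\varepsilon}$ it would win a fraction tending to one and lose no other customers, while its old and new offers both tend to one. It would gain at least $\gamma_S/2-o(1)$, a contradiction.

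When some bid in $S$ is positive, a tie for the highest score has probability zero, so referral probabilities are continuous there. Profits are thus continuous at $b^0$ and at every profile reached from it by one firm's deviation to a positive bid. Passing to the limit shows that no such deviation is profitable. A deviation to zero earns no more than the limit of deviations to small positive bids. This proves (i).

\emph{Step 3: the sure offer is an equilibrium.} Let the market be balanced, with $e_i=\beta\gamma_i$ for all $i$. Summing over firms gives $1-\mu=\beta\mu$, so the bid $\beta$ is the offer $\mu$. If all rivals bid $\beta$, then
\[
\psi_S(b)=\E\min\{1,\ bU_i^{k-1}/\beta\}\le\frac b{k\beta},
\]
with equality at $b=\beta$. Thus $N_i(b)\le\gamma_i(1+b)$, with equality at $\beta$, and $\beta$ is a best reply.

\emph{Step 4: uniqueness.} Take any equilibrium. As in \eqref{eq:BR}, $N_i(b)\le\Pi_i(1+b)$ for all $b$, with equality almost surely, and $\Pi_i\ge\gamma_i$. By Step~1, at every positive point $b$ of firm $i$'s support,
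\begin{equation}\label{eq:touch}
N_i(b)=\Pi_i(1+b),\qquad N_i'(b)=\Pi_i .
\end{equation}
Call two firms neighbors if some $S$ contains both. Each firm has a neighbor, since $e_i>0$. Fix a connected component, and let $A$ and $B$ be the lowest and highest points in the supports of its firms.

No $S$ consists entirely of firms with an atom at zero. A member of such a set would have $N_i(0)<N_i(0+)\le\Pi_i$, so zero would not be a best reply. In particular, $B>0$.

\emph{The highest bid is at most $\beta$.} Let $B$ lie in firm $i$'s support. At this bid $H_S=1$ for all $S\ni i$. By \eqref{eq:psiS}, $\psi_S(B)\ge1/k$, with equality only if every rival in $S$ bids $B$ almost surely. From \eqref{eq:deriv} and \eqref{eq:touch},
\begin{equation}\label{eq:top}
B\gamma_i\le B\,\Pi_i=\sum_{S\ni i}\gamma_S\,\frac{1-\psi_S(B)}{k-1}\le e_i=\beta\gamma_i .
\end{equation}

\emph{Some firm $j$ in the component earns exactly $\gamma_j$.} Suppose first that $A>0$, and let $A$ lie in $j$'s support. For $b\le A$ each minimum in \eqref{eq:psiS} equals its second argument, so $N_j(b)=\gamma_j+\lambda b$ on $(0,A]$ for some $\lambda$. Then \eqref{eq:touch} gives $\lambda=\Pi_j$ and $\Pi_j=\gamma_j$.

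Suppose instead that $A=0$. Choose $j$ with an atom at zero if the component has such a firm, and otherwise any $j$ whose support contains zero. Each $S\ni j$ then contains a rival with no atom at zero. Hence $N_j(0)=N_j(0+)=\gamma_j$, and continuity at zero gives $\Pi_j=\gamma_j$.

\emph{The bounds meet.} By bidding $B$, firm $j$ would win at least $1/k$ of every $S\ni j$. So
\[
\gamma_j(1+\beta)=\gamma_j+e_j\le N_j(B)\le\gamma_j(1+B),
\]
and $B\ge\beta$. Therefore $B=\beta$, and \eqref{eq:top} holds with equality for every firm whose support contains $B$. All neighbors of such a firm bid $\beta$ almost surely. Applying this repeatedly, and noting that each firm is a neighbor of its neighbors, shows that the whole component bids $\beta$ almost surely.

\emph{Step 5: optimality.} Under any rule and any public segmentation, firm $i$ secures $\gamma_i$ by always charging the monopoly price. Industry profit $P$ is thus at least $\mu$, and consumer surplus is at most $v(P)\le v(\mu)$. \qed

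\subsection*{Proof of Proposition~\ref{prop:three}}

Measure customers and profits in units of $\frac13$. The market is a line with one captive group, a case studied by \citet{babaioff2013}.

\emph{Cheapest-first.} Let bids have the distribution functions
\[
K_1(b)=\tfrac23(1+b)\ \text{on }[0,\tfrac12],\quad
K_2(b)=\min\bigl\{b,\tfrac{1+b}3\bigr\}\ \text{on }[0,2],\quad
K_3(b)=\tfrac{2b-1}3\ \text{on }[\tfrac12,2].
\]
Firm~1's sales are $1+K_2(b)\le1+b$, with equality on $[0,\frac12]$. Firm~2's are at most $K_1(b)+K_3(b)\le\frac23(1+b)$, with equality throughout on $(0,2]$. Firm~3's are $K_2(b)\le\frac13(1+b)$, with equality on $[\frac12,2]$. So this is an equilibrium with profits $(1,\frac23,\frac13)$.

\emph{Pure equilibria of the other rules.} Apply Lemma~\ref{lem:borrow} to the pure equilibria of the symmetric segments. Each $\tau_i^a$ is then the sure bid $a$. So in either pair, a firm that bids a finite $b$ against $a\in(0,\infty)$ wins with probability at most $b/(2a)$.

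Take a pure equilibrium $(b_1,b_2,b_3)$. Firm~1 earns at least $1$, so $b_1$ is finite. Firm~2 can then earn a positive profit, so $b_2$ is finite too.

If $b_1=0$, any positive bid wins firm~2 all the consumers it shares with firm~1. Letting that bid tend to zero shows that $\Pi_2\ge1$.

If $b_1>0$, then $\Pi_1\ge1$ requires firm~1 to win with probability at least $b_1$. Either $b_2=0$ or $b_1\le b_1/(2b_2)$, and in both cases $b_2\le\frac12$. By bidding $1$, firm~3 wins with probability at least $1-b_2/2\ge\frac34$ at the offer $\frac12$. Hence $\Pi_3\ge\frac38$.

In the original units these two bounds are $\frac13$ and $\frac18$. \qed

\end{document}
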